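\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{assumptionA}{Assumption A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Oracle Property for Sparse Multivariate Linear Regression with Compound Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the oracle theorem of Ham, Price and Rothman for multivariate linear regression with equicorrelated errors.
One inequality shows that the estimated precision matrix and its inverse stay bounded.
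This is enough to solve both blocks of the penalized likelihood problem explicitly, and the limit distributions then follow from the central limit theorem.
The proof applies to global minimizers, and it also gives the limit distribution when the true correlation is zero.
We correct a Jacobian in the original statement.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

When several responses are regressed on the same predictors, the correlation between their errors can be used to improve a sparse estimate of the coefficient matrix.
\citet{rothman} did this by minimizing a penalized negative Gaussian loglikelihood over both the coefficients and the error precision matrix, and \citet{lee} developed fixed-dimensional asymptotics for a version with weighted penalties.
These objective functions are not jointly convex.
\citet{zhu} and \citet{zhaofeng} obtained convex problems by penalizing the product of the two matrices, which defines a different estimator.

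\citet{ham} restricted the error covariance matrix to have compound symmetry.
Their Theorem 1 states that, with adaptive lasso weights, some local minimizer has the oracle property and estimates the two covariance parameters at rate $\sqrt n$.
Their proof analyzes each block of parameters under the hypothesis that the other block is $\sqrt n$-consistent, so a third argument is needed to join the two analyses.
All three parts are completed by reference to the proofs of Lemmas 1 and 3 and Theorems 1--3 of \citet{lee}.
We know of no other proof of the theorem.

The customary tools for results of this kind are an expansion of the objective function on a ball of radius $O(n^{-1/2})$ \citep{fan} and a convergence theorem for minimizers of random convex functions \citep{knight,zou}.
An alternative is to write down a candidate solution and check the Karush--Kuhn--Tucker [KKT] conditions.
\citet{zhaoyu} and \citet{wainwright} used this device for the lasso, and \citet{huang} used it for the adaptive lasso.
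\citet{perrot} applied it to multivariate regression with a plug-in covariance estimator that is assumed to converge at a given rate.
Our Lemma \ref{lem:B} uses the same device.

Our simplification comes from noticing how little this device requires in the joint problem.
It gives the correct support and the $\sqrt n$ rate whenever the estimated precision matrix and its inverse are \emph{bounded} in probability, whether or not they are consistent.
Boundedness follows from comparing two values of the objective function.
The argument therefore runs in one direction: boundedness gives the rate for the coefficients, this rate gives the limit for the covariance parameters, and that limit gives the limit for the coefficients.
It needs no preliminary covariance estimator, no expansion on a shrinking ball, and no convergence theorem for minimizers.

\section{Problem setup and the estimator}\label{sec:setup}

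Fix $p\ge 1$ and $q\ge 2$ (for $q=1$ there is no correlation to estimate).
The model is
\[
Y=XB_*+E,
\]
where $B_*\in\mathbb{R}^{p\times q}$, and $X$ and $E$ have rows $x_i^T$ and $\epsilon_i^T$ for $i=1,\ldots,n$.
The sequence $x_1,x_2,\ldots$ is nonrandom.
The errors are iid with mean zero and covariance matrix $\Sigma_*=\Sigma(\eta_*^2,\theta_*)$, where
\[
\Sigma(\eta^2,\theta)=\eta^2\{(1-\theta)I_q+\theta 1_q1_q^T\},\qquad (\eta^2,\theta)\in(0,\infty)\times[0,1).
\]
This includes the Gaussian model of \citet{ham}, in which case we also allow the rows of $X$ to change with $n$.

We write $\Omega_*=\Sigma_*^{-1}$ and $R(B)=(Y-XB)^T(Y-XB)/n$.
We stack the columns of $B$ into $\beta=\vect(B)$, and define $\beta_*$, $\hat\beta$ and $\beta^{\rm ols}$ likewise, where $B^{\rm ols}$ is the least squares estimator.
Given $r>0$ and a tuning parameter $\lambda>0$ that depends on $n$, the $j$th coefficient receives the adaptive lasso penalty level $\lambda_j=\lambda/|\beta_j^{\rm ols}|^r$ \citep{zou}, with the conventions $1/0=\infty$ and $\infty\cdot 0=0$.
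The estimator $(\hat B,\hat\eta^2,\hat\theta)$ minimizes
\begin{equation}\label{eq:F}
F(B,\Omega)=\tr\{R(B)\Omega\}-\log|\Omega|+\sum_{j=1}^{pq}\lambda_j|\beta_j|,\qquad \Omega=\Sigma(\eta^2,\theta)^{-1}.
\end{equation}
This is problem (14) of \citet{ham}.
With $Q=qI_q-1_q1_q^T$, the feasible precision matrices form the convex cone
\begin{equation}\label{eq:cone}
\mathcal{C}=\{sI_q+tQ:\ s>0,\ t\ge 0\};
\end{equation}
see \ref{app:cone}.
We put $\hat\Omega=\Sigma(\hat\eta^2,\hat\theta)^{-1}$.

\section{Asymptotic statistical properties}\label{sec:theory}

We use two of the four conditions of \citet{ham} and keep their labels.

\begin{assumptionA}\leavevmode
\begin{itemize}
\item[(A1)] $Z_n=X^TX/n$ converges to a positive definite matrix $Z$.
\item[(A4)] $\mathbb{E}\|\epsilon_1\|^4<\infty$.
\end{itemize}
\end{assumptionA}

Their conditions (A2) and (A3), which ask for preliminary $\sqrt n$-consistent estimators, are not needed, and neither is their restriction to $r>1$.

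Let $S=\{j:\beta_{*j}\ne 0\}$.
A subscript $S$ selects a subvector or a principal submatrix, and $H_S^{-1}$ means $(H_S)^{-1}$.
Let $D=(\Omega_*\otimes Z)_S$.
Define a linear map on $q\times q$ matrices by
\[
\phi(A)=\left(\frac{\tr A}{q},\ \frac{\tr(QA)}{q(q-1)}\right),\qquad\text{so that}\qquad \phi(\Sigma_*)=\big(\eta_*^2,\ \eta_*^2(1-\theta_*)\big),
\]
and let
\begin{equation}\label{eq:VW}
V=\cov\{\phi(\epsilon_1\epsilon_1^T)\},\qquad
W=\begin{pmatrix}1&(1-\theta_*)/\eta_*^2\\ 0&-1/\eta_*^2\end{pmatrix}.
\end{equation}
Since $\epsilon_1^TQ\epsilon_1=(q-1)\sum_k\epsilon_{1k}^2-2\sum_{k<l}\epsilon_{1k}\epsilon_{1l}$, the entries of $V$ are those listed in equation (B.1) of \citet{ham}.

\begin{theorem}\label{thm:main}
Suppose that (A1) and (A4) hold, that $\lambda\sqrt n\to 0$, and that $\lambda n^{(r+1)/2}\to\infty$.
Then \eqref{eq:F} has a global minimizer with probability tending to one.
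Any choice\footnote{As usual, the choice is taken to be measurable \citep[see][]{brown}. Quantities that exist with probability tending to one are defined arbitrarily on the remaining event.} $(\hat B,\hat\eta^2,\hat\theta)$ of global minimizer satisfies
\begin{align}
&P\{\sign(\hat\beta)=\sign(\beta_*)\}\to 1,\label{eq:sign}\\
&\sqrt n(\hat\beta-\beta_*)_S\to_d N(0,D^{-1}),\label{eq:normal}\\
&\sqrt n(\hat\eta^2-\eta_*^2,\ \hat\theta-\theta_*)\to_d
\begin{cases}(\xi_1,\xi_2)&\text{if }\theta_*\in(0,1),\\ (\xi_1,\max\{\xi_2,0\})&\text{if }\theta_*=0,\end{cases}\label{eq:cov}
\end{align}
where $(\xi_1,\xi_2)^T\sim W^TN_2(0,V)$.
In particular, $P(\hat\beta_j=0)\to 1$ for $j\notin S$, and $\|(\hat\eta^2,\hat\theta)-(\eta_*^2,\theta_*)\|=O_p(n^{-1/2})$ for every $\theta_*\in[0,1)$.
\end{theorem}

The proof is in \ref{app:proof}.
A global minimizer is a local minimizer, so this contains Theorem 1 of \citet{ham}, with the correction explained below.
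The limit for $\theta_*=0$ is not in their statement; it has the usual form for a parameter on the boundary \citep{self}.

\begin{remark}\label{rem:W}
\citet{ham} print $W=(1,-1/\eta_*^2)^T$, which would make the limit of a bivariate vector a scalar.
Their proof applies the delta method to $(a,b)\mapsto(a,1-b/a)$, and the Jacobian of that map is the matrix $W^T$ of \eqref{eq:VW}.
Reading their vector as a diagonal matrix does not repair the statement.
It would give $\cov(\xi_1,\xi_2)=-V_{12}/\eta_*^2$ instead of $\{(1-\theta_*)V_{11}-V_{12}\}/\eta_*^2$, and these differ whenever $V_{11}>0$, as is the case for Gaussian errors.
Choosing another local minimizer does not repair it either.
Since $F$ is convex in $B$ and in $\Omega\in\mathcal{C}$ separately, a local minimizer minimizes $F$ over each block.
If its covariance parameters are consistent, then Steps 2 and 3 of our proof apply to it unchanged and give \eqref{eq:cov}.
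\end{remark}

\section{Conclusion}

The oracle theorem for regression with compound symmetry follows from one lower bound on the objective function and the first-order conditions for its two blocks.
Joint nonconvexity causes no difficulty, because the support and rate of the coefficient estimator depend only on bounds for the eigenvalues of the precision matrix.
Lemma \ref{lem:B} and the lower bound \eqref{eq:lower} make no use of compound symmetry, so they are also available for other covariance models.

\appendix

\section{Derivation of the parametrization \eqref{eq:cone}}\label{app:cone}

Following \citet{ham}, put $\gamma=\eta^2\{1+(q-1)\theta\}$ and $\alpha=\eta^2(1-\theta)$.
This maps $(0,\infty)\times[0,1)$ onto $\{0<\alpha\le\gamma\}$, with inverse $\eta^2=\{\gamma+(q-1)\alpha\}/q$ and $\theta=1-\alpha/\eta^2$.
The matrix $\Sigma(\eta^2,\theta)$ has eigenvalue $\gamma$ on $1_q$ and $\alpha$ on its orthogonal complement.
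On the same spaces, $sI_q+tQ$ has eigenvalues $s$ and $s+qt$.
Hence $\Sigma(\eta^2,\theta)^{-1}=sI_q+tQ$ exactly when
\begin{equation}\label{eq:st}
s=1/\gamma,\qquad s+qt=1/\alpha.
\end{equation}
This is a homeomorphism between the parameter set and $\mathcal{C}$, under which $\theta=0$ corresponds to $t=0$.

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We work under the hypotheses of the theorem, with $n$ large enough that $Z_n$ is invertible.
We record three standard facts about least squares and then solve each block in a lemma.

Let $U=X^TE/n$.
The vector $\sqrt n\vect(U)=n^{-1/2}\sum_i\epsilon_i\otimes x_i$ has mean zero and covariance $\Sigma_*\otimes Z_n$, and
\begin{equation}\label{eq:clt}
\sqrt n\vect(U)\to_d N(0,\Sigma_*\otimes Z).
\end{equation}
This is immediate for Gaussian errors.
Otherwise, (A1) gives $\|x_n\|^2/n\to 0$, hence $m_n=\max_{i\le n}\|x_i\|/\sqrt n\to 0$, and the Lindeberg sum at level $\delta>0$ is at most $\tr(Z_n)\,\mathbb{E}[\|\epsilon_1\|^21\{m_n\|\epsilon_1\|>\delta\}]\to 0$.

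It follows that $B^{\rm ols}-B_*=Z_n^{-1}U=O_p(n^{-1/2})$, and so
\begin{equation}\label{eq:weights}
\sqrt n\lambda_j=\frac{\lambda\sqrt n}{|\beta_j^{\rm ols}|^r}\to_p 0\quad(j\in S),\qquad
\sqrt n\lambda_j=\frac{\lambda n^{(r+1)/2}}{|\sqrt n\beta_j^{\rm ols}|^r}\to_p\infty\quad(j\notin S).
\end{equation}
Finally, expanding the square gives
\begin{equation}\label{eq:expand}
R(B_*+\Delta)=E^TE/n-U^T\Delta-\Delta^TU+\Delta^TZ_n\Delta,
\end{equation}
which equals $E^TE/n+O_p(1/n)$ whenever $\Delta=O_p(n^{-1/2})$.

The first lemma is the KKT construction of \citet{zhaoyu} and \citet{huang}, applied with a precision matrix that may depend on the data in any way.

\begin{lemma}\label{lem:B}
Let $\hat\Omega$ be a random positive definite matrix with $\hat\Omega=O_p(1)$ and $\hat\Omega^{-1}=O_p(1)$, and let $\hat B$ minimize $F(\cdot,\hat\Omega)$.
Put $H=\hat\Omega\otimes Z_n$ and $u=(\hat\Omega\otimes I_p)\vect(U)$.
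Then \eqref{eq:sign} holds, $\hat B-B_*=O_p(n^{-1/2})$, and
\begin{equation}\label{eq:linear}
(\hat\beta-\beta_*)_S=H_S^{-1}u_S+o_p(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:expand}, up to an additive constant, $F(B,\hat\Omega)$ is the strictly convex function
\[
d^THd-2u^Td+\sum_j\lambda_j|\beta_{*j}+d_j|
\]
of $d=\beta-\beta_*$.
So $d$ is its unique minimizer if $g=2(u-Hd)$ satisfies the KKT conditions
\[
g_j=\lambda_j\sign(\beta_{*j}+d_j)\ \text{ when }\beta_{*j}+d_j\ne 0,\qquad |g_j|\le\lambda_j\ \text{ otherwise}.
\]
Let $v=(\lambda_j\sign\beta_{*j})_{j\in S}$ and take
\[
d_S=H_S^{-1}(u_S-v/2),\qquad d_{S^c}=0,
\]
so that $g_S=v$.
We have $\|H\|=O_p(1)$ and $\|H_S^{-1}\|\le\|H^{-1}\|=O_p(1)$ in operator norm, while $u=O_p(n^{-1/2})$ by \eqref{eq:clt} and $v=o_p(n^{-1/2})$ by \eqref{eq:weights}.
Thus $d$ and $g$ are $O_p(n^{-1/2})$.
With probability tending to one, therefore, $\sign(\beta_*+d)=\sign(\beta_*)$ and, by \eqref{eq:weights}, $|g_j|\le\lambda_j$ for all $j\notin S$.
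On this event the KKT conditions hold, so $\hat\beta=\beta_*+d$.
This proves all three claims.
\end{proof}

The second lemma is the classical maximum likelihood calculation for the balanced one-way random effects model \citep{herbach}.\footnote{When $b>a$ in Lemma \ref{lem:Omega}, the updates (6)--(8) of \citet{ham} return $\eta^2=b$, whereas the minimizer has $\eta^2=a$. The formulas agree when $b\le a$.}

\begin{lemma}\label{lem:Omega}
Let $A$ be positive definite and let $(a,b)=\phi(A)$.
The unique minimizer of $\tr(A\Omega)-\log|\Omega|$ over $\mathcal{C}$ has $\eta^2=a$ and $\theta=\max\{1-b/a,0\}$.
\end{lemma}

\begin{proof}
The stated point is feasible because $a,b>0$.
At $\Omega=sI_q+tQ$, the objective function is
\[
qas+q(q-1)bt-\log s-(q-1)\log(s+qt),
\]
which is strictly convex in $(s,t)$.
By \eqref{eq:st}, its partial derivatives are $q(a-\eta^2)$ and $q(q-1)\{b-\eta^2(1-\theta)\}$.
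At the stated point the first vanishes.
The second vanishes if $b\le a$, and otherwise it is positive and $t=0$.
These are the optimality conditions on $\{s>0,\ t\ge 0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: existence and boundedness.}
The normal equations give $R(B)\succeq R(B^{\rm ols})$ for every $B$, and $R(B^{\rm ols})\to_p\Sigma_*$ by \eqref{eq:expand}.
Fix $c>0$ below the smallest eigenvalue of $\Sigma_*$.
Then, with probability tending to one,
\begin{equation}\label{eq:lower}
F(B,\Omega)\ge\sum_{k=1}^q(c\,\omega_k-\log\omega_k)+\sum_j\lambda_j|\beta_j|\qquad\text{for all }(B,\Omega),
\end{equation}
where $\omega_1,\ldots,\omega_q$ are the eigenvalues of $\Omega$.
Also $F(B_*,I_q)\to_p q\eta_*^2$ by \eqref{eq:weights}, so the set $\{F\le q\eta_*^2+1\}$ is nonempty with probability tending to one.

The function $c\,\omega-\log\omega$ is bounded below and tends to infinity at $0$ and at $\infty$, and every $\lambda_j$ is positive.
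So on this set \eqref{eq:lower} bounds $B$ and confines every $\omega_k$ to a nonrandom interval $[1/M,M]$ that does not depend on $n$.
As $F$ is lower semicontinuous, the set is compact in $\mathbb{R}^{p\times q}\times\mathcal{C}$ and $F$ attains its minimum.
Every global minimizer lies in the set, so $\hat\Omega$ and $\hat\Omega^{-1}$ are $O_p(1)$.

\emph{Step 2: signs and covariance parameters.}
Since $\hat B$ minimizes $F(\cdot,\hat\Omega)$, Lemma \ref{lem:B} gives \eqref{eq:sign} and $\hat B-B_*=O_p(n^{-1/2})$.
By \eqref{eq:expand}, $R(\hat B)$ is then positive definite with probability tending to one, and
\[
(a,b):=\phi\{R(\hat B)\}=\frac1n\sum_{i=1}^n\phi(\epsilon_i\epsilon_i^T)+O_p(1/n).
\]
The summands are iid with mean $\phi(\Sigma_*)$ and covariance $V$, which is finite by (A4).
At $\phi(\Sigma_*)$, the map $(a,b)\mapsto(a,1-b/a)$ has value $(\eta_*^2,\theta_*)$ and Jacobian $W^T$.
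The central limit theorem and the delta method give
\[
\sqrt n(a-\eta_*^2,\ 1-b/a-\theta_*)\to_d(\xi_1,\xi_2).
\]
Since $\hat\Omega$ minimizes $F(\hat B,\cdot)$ over $\mathcal{C}$, Lemma \ref{lem:Omega} gives
\[
\hat\eta^2=a,\qquad \sqrt n(\hat\theta-\theta_*)=\max\{\sqrt n(1-b/a-\theta_*),\ -\sqrt n\,\theta_*\}.
\]
The term $-\sqrt n\,\theta_*$ tends to $-\infty$ if $\theta_*>0$ and is zero if $\theta_*=0$.
This proves \eqref{eq:cov}.

\emph{Step 3: coefficients.}
By \eqref{eq:cov}, $\hat\Omega\to_p\Omega_*$, so $H_S\to_p D$.
By \eqref{eq:clt}, Slutsky's theorem and $\Omega_*\Sigma_*\Omega_*=\Omega_*$, we have $\sqrt n\,u\to_d N(0,\Omega_*\otimes Z)$.
Hence \eqref{eq:linear} gives $\sqrt n(\hat\beta-\beta_*)_S\to_d D^{-1}N(0,D)=N(0,D^{-1})$, which is \eqref{eq:normal}.
\end{proof}

\end{document}
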